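\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{argmax}

\title{Translation Invariant Sinkhorn:\\
A Short Proof of the Convergence Rate, with Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Translation invariant Sinkhorn is an algorithm of S\'ejourn\'e, Vialard and
Peyr\'e for unbalanced optimal transport with Kullback-Leibler penalties.
Their main theorem says that it converges in sup-norm at the product of the
usual unbalanced rate and the Hilbert rate of balanced transport. We prove this
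rate in a few lines, for all data and all initializations, from first order
optimality conditions alone. The reason is that mass balance prevents the error
on a potential from having a strict constant sign, so that its oscillation
controls its sup-norm. The prefactor of the original statement needs a
correction. The stated bound holds for each of the two potentials, but a
$2\times2$ example shows that it fails for the sum of their errors, which is the
printed form. The same example shows that our constants are optimal.
\end{abstract}

\section{Introduction}
\label{sec-intro}

\paragraph{Unbalanced optimal transport.}
Fix weights $\alpha\in(0,\infty)^N$ and $\beta\in(0,\infty)^M$ of arbitrary
total masses (points of zero weight are discarded), a cost
$C\in\RR^{N\times M}$, and $\eps,\rho_1,\rho_2>0$. Entropic unbalanced optimal
transport (UOT)~\cite{chizat} minimizes
\[
\langle\pi,C\rangle+\eps\KL(\pi|\alpha\otimes\beta)
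+\rho_1\KL(\pi_1|\alpha)+\rho_2\KL(\pi_2|\beta)
\]
over matrices $\pi\geq0$, whose marginals are written $\pi_1,\pi_2$. We only
need the dual problem. Up to an additive constant, its objective is
\begin{equation}\label{eq-F}
\Ff(f,g)\triangleq-\rho_1A(f)-\rho_2B(g)-\eps P(f,g),
\qquad (f,g)\in\RR^N\times\RR^M,
\end{equation}
where
\[
A(f)\triangleq\sum_i\alpha_ie^{-f_i/\rho_1},\qquad
B(g)\triangleq\sum_j\beta_je^{-g_j/\rho_2},\qquad
P(f,g)\triangleq\sum_{i,j}\alpha_i\beta_je^{(f_i+g_j-C_{ij})/\eps}.
\]
We denote its maximizer by $(f^\star,g^\star)$, and set
$a_k\triangleq(1+\eps/\rho_k)^{-1}\in(0,1)$ for $k=1,2$.

\paragraph{Two rates for Sinkhorn's algorithm.}
Maximizing $\Ff$ alternately in $g$ and $f$ contracts the sup-norm by $a_1a_2$
per iteration~\cite{chizat}. This factor tends to $1$ as the problem becomes
balanced. In balanced transport, convergence comes instead from a contraction
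of the Hilbert seminorm~\cite{birkhoff,franklin}
\[
\norm{f}_\star\triangleq\min_{\lambda\in\RR}\norm{f+\lambda}_\infty
=\tfrac12(\max f-\min f),
\]
by a factor $\kappa_\eps(\alpha)\kappa_\eps(\beta)$ recalled in
Section~\ref{sec-properties}.

\paragraph{The translation invariant algorithm.}
To benefit from both factors, S\'ejourn\'e, Vialard and Peyr\'e~\cite{svp} run
the alternate maximization on
\[
\Hh(\bar f,\bar g)\triangleq\max_{\lambda\in\RR}\Ff(\bar f+\lambda,\bar g-\lambda),
\]
and output the optimally translated potentials $(f_t,g_t)$. Put
\begin{equation}\label{eq-rate}
\bar\kappa\triangleq a_1a_2\,\kappa_\eps(\alpha)\kappa_\eps(\beta),
\qquad
E_t\triangleq2\bar\kappa^{\,t}\norm{\bar f_0-f^\star}_\star,
\end{equation}
where $\bar f_0$ is the starting point. Theorem~1 of~\cite{svp}, stated for
$\rho_1=\rho_2$, is printed as
\begin{equation}\label{eq-printed}
\norm{f_t-f^\star}_\infty+\norm{g_t-g^\star}_\infty\leq E_t .
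\end{equation}
Appendix~B of~\cite{svp} restates it for arbitrary $\rho_1,\rho_2$ as
\begin{equation}\label{eq-pair}
\norm{(f_t,g_t)-(f^\star,g^\star)}_\infty\leq E_t .
\end{equation}
The two forms are not distinguished there, but the choice of norm on pairs
matters. We prove~\eqref{eq-pair} for the sup-norm of $\RR^{N+M}$. We do not
prove~\eqref{eq-printed}, because it is false. Its right-hand side has to be
multiplied by $1+a_2<2$, which leaves the rate $\bar\kappa$ unchanged.

\paragraph{Earlier arguments.}
The proof in~\cite{svp} derives closed forms for the optimal translation and
for the updates. It uses them to show that the updates contract
$\norm{\cdot}_\star$ and do not expand $\norm{\cdot}_\infty$. It then passes to
the translated potentials through a third seminorm, defined on pairs, and a
Jacobian estimate. We know of no other proof. The algorithm is reviewed
in~\cite[Section~4.3]{survey}, and~\cite{andrade} studies the strong concavity
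of $\Hh$ for statistical purposes.

We keep from~\cite{svp} the idea of contracting $\norm{\cdot}_\star$ first, and
replace the rest by a sign argument. That a normalization forces a change of
sign is a classical observation, used to compare the metrics of Hilbert and
Thompson~\cite{lemmens}. Fukunaga and Kasai~\cite[Lemma~C.1]{fukunaga} apply it
to the optimal potential of semi-relaxed transport. Here it is applied to the
error of an iterate. There is also a close analogue in discounted dynamic
programming, where values converge faster modulo constants than the discount
factor suggests~\cite{morton}.

\paragraph{Contributions.}
Section~\ref{sec-properties} writes down the optimality conditions.
Section~\ref{sec-sinkhorn} deduces the convergence theorem from them, with no
formula for the translation and no appeal to the results of~\cite{svp}. These
two sections contain the whole proof. Section~\ref{sec-sharp} shows that the
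constants are sharp, and disproves~\eqref{eq-printed}.

\section{Properties of $\Ff$ and of the softmin}
\label{sec-properties}

\paragraph{Softmin.}
Define
\[
S_\alpha(f)_j\triangleq-\eps\log\sum_i\alpha_ie^{(f_i-C_{ij})/\eps},
\qquad
S_\beta(g)_i\triangleq-\eps\log\sum_j\beta_je^{(g_j-C_{ij})/\eps}.
\]
It is immediate from these formulas that, for $S=S_\alpha$ or $S_\beta$ and
real numbers $c\leq d$,
\begin{equation}\label{eq-order}
c\leq h-h'\leq d\quad\Longrightarrow\quad -d\leq S(h)-S(h')\leq-c,
\end{equation}
all inequalities being entrywise. So $S$ is $1$-Lipschitz for
$\norm{\cdot}_\infty$ and for $\norm{\cdot}_\star$. As in~\cite{svp},
$\kappa_\eps(\alpha)$ and $\kappa_\eps(\beta)$ denote the Lipschitz constants
of $S_\alpha$ and $S_\beta$ for $\norm{\cdot}_\star$. They are at most $1$,
hence $\bar\kappa\leq a_1a_2<1$. Birkhoff's theorem~\cite{birkhoff,franklin}
bounds both by $\tanh(\Delta/(4\eps))$, where
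$\Delta=\max_{i,i',j,j'}(C_{ij}+C_{i'j'}-C_{ij'}-C_{i'j})$. This makes the rate
explicit, but is not used below.

\paragraph{Optimality conditions.}
The function $\Ff$ is smooth and strictly concave. Its superlevel sets are
compact, since bounds on $A$ and $B$ bound $f$ and $g$ from below, and a bound
on $P$ then bounds them from above. Thus $\Ff$ has exactly one maximizer on
every affine subspace.

Differentiating~\eqref{eq-F} gives
$\partial_{g_j}\Ff=\beta_j\big(e^{-g_j/\rho_2}-e^{(g_j-S_\alpha(f)_j)/\eps}\big)$.
Moreover, the translation $(f+\lambda,g-\lambda)$ leaves $P$ unchanged. Hence
\begin{align}
\nabla_g\Ff(f,g)=0\quad&\Longleftrightarrow\quad g=a_2S_\alpha(f),
\label{eq-sink}\\
\partial_\lambda\big|_{\lambda=0}\,\Ff(f+\lambda,g-\lambda)=0
\quad&\Longleftrightarrow\quad A(f)=B(g).
\label{eq-mass}
\end{align}
These are the usual Sinkhorn equation~\cite{chizat} and the mass balance
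noted in~\cite[Proposition~1]{svp}. Both hold at $(f^\star,g^\star)$.

\section{Convergence of translation invariant Sinkhorn}
\label{sec-sinkhorn}

\paragraph{$\Hh$-Sinkhorn.}
From any $\bar f_0\in\RR^N$, the algorithm computes
\[
\bar g_{t+1}\triangleq\argmax\Hh(\bar f_t,\cdot),\qquad
\bar f_{t+1}\triangleq\argmax\Hh(\cdot,\bar g_{t+1}).
\]
Let $\Phi(\bar f,\bar g)$ be the maximizer of $\Ff$ on the line
$\{(\bar f+\lambda,\bar g-\lambda):\lambda\in\RR\}$. Potentials can be output
after either half-step:
\[
(f_t,g_t)\triangleq\Phi(\bar f_t,\bar g_{t+1}),\qquad
(f'_{t+1},g'_{t+1})\triangleq\Phi(\bar f_{t+1},\bar g_{t+1})\qquad(t\geq0).
\]
The first pair is the one analyzed in~\cite[Appendix~B]{svp}, and the one meant
in~\eqref{eq-pair}. The second is the one displayed in~\cite[Section~3]{svp}.
We treat both.

For fixed $\bar f$, the map
$(\bar g,\lambda)\mapsto(\bar f+\lambda,\bar g-\lambda)$ is a bijection onto the
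affine subspace $\{\bar f+\lambda:\lambda\in\RR\}\times\RR^M$. So a half-step
followed by $\Phi$ just maximizes $\Ff$ on this subspace. In particular it is
well defined, and its output satisfies both~\eqref{eq-sink}
and~\eqref{eq-mass}.

\begin{prop}[One half-step]\label{prop-half}
Let $\bar f\in\RR^N$, $\bar g=\argmax\Hh(\bar f,\cdot)$ and
$(f,g)=\Phi(\bar f,\bar g)$. Then
\begin{align}
\norm{\bar g-g^\star}_\star&\leq a_2\kappa_\eps(\alpha)\norm{\bar f-f^\star}_\star,
\label{eq-contract}\\
\norm{g-g^\star}_\infty&\leq a_2\norm{f-f^\star}_\infty,
\label{eq-second}\\
\norm{f-f^\star}_\infty&\leq2\norm{\bar f-f^\star}_\star.
\label{eq-first}
\end{align}
The same holds for the other half-step, with $(f,\alpha,a_1)$ and
$(g,\beta,a_2)$ exchanged.
\end{prop}

\begin{proof}
Equation~\eqref{eq-sink} gives
$g-g^\star=a_2\big(S_\alpha(f)-S_\alpha(f^\star)\big)$. This
proves~\eqref{eq-second}, and also~\eqref{eq-contract} because $f-\bar f$ and
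$g-\bar g$ are constant.

Suppose that all entries of $f-f^\star$ are positive. By~\eqref{eq-order}, all
entries of $g-g^\star$ are then negative. Since $A$ and $B$ are strictly
decreasing,
\[
A(f)<A(f^\star)=B(g^\star)<B(g),
\]
which contradicts~\eqref{eq-mass}. Reversing the inequalities shows that the
entries of $f-f^\star$ are not all negative either. So
$\min(f-f^\star)\leq0\leq\max(f-f^\star)$, and
\[
\norm{f-f^\star}_\infty\leq\max(f-f^\star)-\min(f-f^\star)
=2\norm{\bar f-f^\star}_\star.\qedhere
\]
\end{proof}

\begin{thm}\label{thm-main}
For all $\eps,\rho_1,\rho_2>0$, every $\bar f_0\in\RR^N$ and every $t\geq0$,
\[
\max\big(\norm{f_t-f^\star}_\infty,\ \norm{g_t-g^\star}_\infty\big)
\leq E_t=2\bar\kappa^{\,t}\norm{\bar f_0-f^\star}_\star,
\]
where $\bar\kappa<1$ is given by~\eqref{eq-rate}. More precisely,
\begin{align}
\norm{f_t-f^\star}_\infty&\leq E_t, &
\norm{g_t-g^\star}_\infty&\leq a_2E_t,
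\label{eq-main}\\
\norm{g'_{t+1}-g^\star}_\infty&\leq a_2\kappa_\eps(\alpha)E_t, &
\norm{f'_{t+1}-f^\star}_\infty&\leq a_1a_2\kappa_\eps(\alpha)E_t.
\label{eq-main-prime}
\end{align}
\end{thm}

\begin{proof}
Applying~\eqref{eq-contract} at each half-step yields
$2\norm{\bar f_t-f^\star}_\star\leq E_t$ and
$2\norm{\bar g_{t+1}-g^\star}_\star\leq a_2\kappa_\eps(\alpha)E_t$. Now
apply~\eqref{eq-first} and~\eqref{eq-second} to the half-steps that start from
$\bar f_t$ and from $\bar g_{t+1}$.
\end{proof}

\paragraph{Link with $\Ff$-Sinkhorn.}
Let $\hat g_{t+1}=a_2S_\alpha(\hat f_t)$ and
$\hat f_{t+1}=a_1S_\beta(\hat g_{t+1})$ be the ordinary Sinkhorn iterates,
started at $\hat f_0=\bar f_0$. By~\eqref{eq-order} with $c=d$, one has
$S(h+c)=S(h)-c$. With~\eqref{eq-sink} and its counterpart for $f$, an induction
shows that $\bar f_t-\hat f_t$ and $\bar g_{t+1}-\hat g_{t+1}$ are constant.
Thus $(f_t,g_t)=(\hat f_t+\lambda,\ \hat g_{t+1}-a_2\lambda)$ for some
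$\lambda\in\RR$, and~\eqref{eq-mass} gives
\[
\lambda=\frac{\rho_1(\rho_2+\eps)}{\rho_1+\rho_2+\eps}
\log\frac{A(\hat f_t)}{B(\hat g_{t+1})}.
\]
So the output of $\Hh$-Sinkhorn can be obtained from the ordinary algorithm by
one shift at the very end.

\section{Sharpness of the constants}
\label{sec-sharp}

\paragraph{The sum of the errors.}
Adding the bounds in~\eqref{eq-main} gives the corrected form
of~\eqref{eq-printed},
\begin{equation}\label{eq-sum}
\norm{f_t-f^\star}_\infty+\norm{g_t-g^\star}_\infty\leq(1+a_2)E_t.
\end{equation}
Since $1+a_2<2$, inequality~\eqref{eq-printed} would be true as printed if the
seminorm of $\bar f_0-f^\star$ had its other common normalization, $\max-\min$.
For equal penalties, the factor also tends to $1$ with $\kappa_\eps(\alpha)$.
The following refinement is proved in Appendix~\ref{app-sum}.

\begin{prop}\label{prop-sum}
If $\rho_1=\rho_2$, then
$\norm{f_t-f^\star}_\infty+\norm{g_t-g^\star}_\infty
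\leq\big(1+a_2\kappa_\eps(\alpha)\big)E_t$ for all $t\geq0$.
\end{prop}

\paragraph{A $2\times2$ example.}
We place the initial error on a point that carries a small share of the mass,
so that the translation hardly reacts to it. For $n\geq2$, take
\begin{equation}\label{eq-example}
\alpha=\beta=(1,n),\qquad
\pi=\begin{pmatrix}1-\frac1n&\frac1n\\[2pt]\frac1n&n-\frac1n\end{pmatrix},\qquad
C_{ij}=\eps\log\frac{\alpha_i\beta_j}{\pi_{ij}}>0,\qquad
\bar f_0=(1,0).
\end{equation}

\begin{prop}\label{prop-sharp}
Fix $\eps,\rho_1,\rho_2>0$ and $t\geq0$, and put $r=(a_1a_2)^t$. For the
data~\eqref{eq-example}, one has $f^\star=g^\star=0$ and $E_t\leq r$. As
$n\to\infty$,
\[
f_t\to(r,0),\qquad g_t\to(-a_2r,0),\qquad
g'_{t+1}\to(-a_2r,0),\qquad f'_{t+1}\to(a_1a_2r,0).
\]
\end{prop}

\begin{proof}
Here $S_\alpha=S_\beta=S$, where
$S(h)_j=-\eps\log\sum_i(\pi_{ij}/\beta_j)e^{h_i/\eps}$. The column sums of
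$\pi$ are the $\beta_j$, so $S(0)=0$ and the gradient of $\Ff$ vanishes at the
origin. Hence $f^\star=g^\star=0$ and $E_t=\bar\kappa^{\,t}\leq r$.

The matrix $(\pi_{ij}/\beta_j)$ tends to the identity, so $S(h)\to-h$ uniformly
on bounded sets. The ordinary Sinkhorn iterates therefore satisfy
$\hat f_t\to(r,0)$ and $\hat g_{t+1}\to(-a_2r,0)$.

By Theorem~\ref{thm-main}, $(f_t,g_t)$ stays bounded as $n\to\infty$. Let
$(u,v)$ be a limit point. As $f_t-\hat f_t$ is constant, $u_1-u_2=r$.
Equation~\eqref{eq-sink} gives $v=-a_2u$. Equation~\eqref{eq-mass}, divided by
$n$, gives $e^{-u_2/\rho_1}=e^{-v_2/\rho_2}$. These last two relations force
$u_2=v_2=0$, so $u=(r,0)$ and $v=(-a_2r,0)$.

Likewise $(f'_{t+1},g'_{t+1})$ is bounded, and its limit points satisfy
$v_1-v_2=-a_2r$, $u=-a_1v$ and $u_2/\rho_1=v_2/\rho_2$. This gives the other
two limits.
\end{proof}

Consequently, in each of the bounds~\eqref{eq-main}, \eqref{eq-main-prime}
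and~\eqref{eq-sum}, the ratio of the two sides tends to $1$ along this family.
None of them can be improved by a constant factor, for any value of
$\eps,\rho_1,\rho_2$ or $t$.

\paragraph{Failure of the printed inequality.}
Take $\rho_1=\rho_2$ and write $a=a_1=a_2$. The right-hand side
of~\eqref{eq-printed} is at most $a^{2t}$. Its left-hand side tends to
$(1+a)a^{2t}$ for the pair $(f_t,g_t)$, and to $(1+1/a)a^{2t}$ for the pair
$(f'_t,g'_t)$. So for every $t\geq1$, inequality~\eqref{eq-printed} fails for
large $n$ under both conventions.

The example also locates the faulty step in~\cite[Appendix~B]{svp}. It is the
claim that $\Phi$ is $1$-Lipschitz when inputs are measured by
$\min_\lambda(\norm{f+\lambda}_\infty+\norm{g-\lambda}_\infty)$ and outputs by
$\norm{f}_\infty+\norm{g}_\infty$. Indeed, $\Phi$ fixes both $(f_0,g_0)$ and the
origin, and their difference tends to $\big((1,0),(-a,0)\big)$. For this pair
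the first quantity is at most $1$ (take $\lambda=-\frac12$), while the second
equals $1+a$.

\section{Conclusion}

The rate of translation invariant Sinkhorn follows from two first order
conditions. The Sinkhorn equation contracts the oscillation of the error, and
mass balance puts zero between the extreme values of that error. Together they
give the rate announced in~\cite{svp}, with optimal prefactors.

\appendix

\section{Appendix of Section~\ref{sec-sharp} - Proof of Proposition~\ref{prop-sum}}
\label{app-sum}

\begin{proof}
Write $\rho=\rho_1=\rho_2$, $u=f_t-f^\star$ and $v=g_t-g^\star$. Let $A,B,P$
stand for the values at $(f_t,g_t)$, and $A^\star,B^\star,P^\star$ for those at
$(f^\star,g^\star)$. Summing $\partial_{g_j}\Ff=0$ over $j$ and
using~\eqref{eq-mass} gives
\[
A=B=P,\qquad A^\star=B^\star=P^\star.
\]

Suppose that $u_i+v_j>0$ for all $i,j$. Then $P>P^\star$, whereas
\[
P^2=AB=\sum_{i,j}\alpha_i\beta_j
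e^{-(f^\star_i+g^\star_j)/\rho}\,e^{-(u_i+v_j)/\rho}
<A^\star B^\star=(P^\star)^2,
\]
a contradiction. Suppose next that $u_i-v_j>0$ for all $i,j$, and choose $c$
with $\max v<c<\min u$. Then $A<e^{-c/\rho}A^\star=e^{-c/\rho}B^\star<B$, again
a contradiction. Both arguments also work with the signs reversed.

So each of the arrays $(u_i+v_j)$ and $(u_i-v_j)$ has zero between its minimum
and its maximum. For both, these extreme values differ by
$2\norm{u}_\star+2\norm{v}_\star$. Therefore
\[
\norm{u}_\infty+\norm{v}_\infty
=\max_{i,j}\max\big(|u_i+v_j|,|u_i-v_j|\big)
\leq2\norm{u}_\star+2\norm{v}_\star.
\]
Finally, the proof of Theorem~\ref{thm-main} gives $2\norm{u}_\star\leq E_t$ and
$2\norm{v}_\star\leq a_2\kappa_\eps(\alpha)E_t$.
\end{proof}

\end{document}
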